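\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\prooflater}[1]{\noindent{\bf Proof of #1: }}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Periodic Event-triggered Multirate Control of Unknown Lipschitz Output-feedback Systems:\\ An Exact Condition at Every Sampling Period}
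\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the event detector at the plant side reads the output only periodically, the controller knows in advance when it has to act. Stability guarantees for nonlinear plants in this setting usually require a small period. This paper determines, for every period, which plants can be stabilized. The plants are coupled integrator chains in output-feedback form with a time-invariant, globally Lipschitz nonlinearity, and the input may be updated finitely many times between two readings. There are two obstacles. First, slow sampling may make different motions indistinguishable. Second, an experiment on an unknown nonlinearity may create more state uncertainty than it removes. We overcome them by weak probing, a switched dither and a repeatable reset of the state. It is proved that a controller that knows the model can achieve exponential practical stability with linear disturbance gain if and only if the free motion is detectable from its samples. Under this condition the model is unnecessary, since one controller serves all plants with given Lipschitz and detectability constants. For a positive triggering threshold, a second controller, which knows none of these constants, makes every such plant globally ultimately bounded. The constructions rely on compactness and give no practical bound on the input size or update rate. Finally, the condition is evaluated exactly in three examples.
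\end{abstract}
\begin{IEEEkeywords}
Periodic event-triggered control; Sampled transmitted output; Nonparametric uncertainty; Detectability; Dither.
\end{IEEEkeywords}

\section{Introduction}
In a networked control loop the sensor is often the component with the least energy and computing power. Event-triggered control lightens its task by transmitting only after a significant change \cite{AB,Tab}, and periodic event-triggered control also frees it from watching the output continuously \cite{HDT}. A basic question is how rarely such a sensor may look at an uncertain nonlinear plant.

For systems in output-feedback form, adaptive control from an intermittently transmitted output was developed in \cite{ZWXS}. Zuo and Zhu \cite{ZZ} reduced the plant side to a threshold detector and let the controller side update on a schedule of its own. They assume known Lipschitz nonlinearities multiplied by an unknown parameter with a known bound, and they obtain semiglobal practical stability. Their detector monitors the output continuously, and they close by asking for a periodically sampled version in which the next controller update can be computed exactly. The available tools address this question for small periods. Emulation \cite{NTC,WPNH} and global output feedback designs under Lipschitz or linear growth conditions \cite{QD,KK,DPF} impose an upper bound on the period, and the adaptive scheme of \cite{IKL} shortens the period until the loop is stable. The recent funnel controller of \cite{SB} accepts any sampling schedule for unknown first-order plants under a growth condition, but then guarantees global existence without a uniform bound on the tracking error. There are also negative results. Sampling can hide the modes of a linear plant \cite{KHN}, and nonparametric uncertainty limits the capability of feedback \cite{XieG}. In particular, Xue and Guo \cite{XueG} considered first-order plants whose unknown drift has linear growth with slope $L$, with the input held over each period $T$. They showed that this class cannot be stabilized when $LT$ exceeds about $7.53$.

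This paper treats the periodic problem of \cite{ZZ} for an arbitrary period and an unknown, time-invariant, globally Lipschitz nonlinearity. From \cite{ZZ} we keep the freedom to update the input between output transmissions. The contributions are the following. (1) For each individual plant and each period, we give a necessary and sufficient condition for exponential practical stabilization with linear disturbance gain (Theorem \ref{thm:iff}). The condition involves only the uncontrolled plant. It extends sampled detectability of linear systems, and it can hold far beyond the Nyquist period. (2) Whenever the condition holds, this performance is attained by a deterministic controller that knows only the Lipschitz and detectability constants, and whose updates lie on a fixed grid (Theorem \ref{thm:uniform}). (3) For a positive threshold, a single controller that knows only the chain lengths, the period and the threshold gives global ultimate boundedness for all these plants (Theorem \ref{thm:universal}). (4) The conclusion of (2) is false for time-varying uncertainty with the same bounds (Proposition \ref{prop:tv}). It therefore cannot be reached by domination arguments that use only these bounds. The three theorems cover any number of subsystems coupled through their outputs, under centralized control.

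Several ingredients are classical. They are smoothing by dither \cite{ZS}, chattering approximation \cite{War}, state norm estimators \cite{KSW}, rescaling of a controller by zooming \cite{LN}, alternation of observation and control phases \cite{ST}, and search through a list of controllers \cite{Mar}. Incremental detectability from sparse samples is studied in \cite{KLM}, whereas our condition only compares a free motion with zero. The main new steps are an identification that leaves the state small (Lemma \ref{lem:id}) and a proof that this weak condition yields a detectable linearization under a switched dither (Lemma \ref{lem:switch}).

Section \ref{sec:PF} formulates the problem. Section \ref{sec:MR} constructs the controllers and proves the theorems. Section \ref{sec:ex} gives the examples, and Section \ref{sec:con} concludes.

\section{Notations and Problem Formulation}\label{sec:PF}
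\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|d\|$ for the essential supremum of $|d(t)|$, and $\langle p\rangle$ for the unit point mass at $p$. Balls in $\R^n$ are closed and centered at the origin. For $L>0$, $\cL_L$ is the set of $L$-Lipschitz maps $\psi:\R^m\to\R^n$ with $\psi(0)=0$. It is compact in the metric
\[
\dist(\psi,\varphi)=\sup_y\frac{|\psi(y)-\varphi(y)|}{1+|y|^2},
\]
which describes locally uniform convergence. For $R>0$ we put $\psi_R(y)=\psi(Ry)/R$. Inside proofs, $K$ denotes constants that may change from line to line. They depend neither on the particular solution nor on the small parameter being chosen.

\subsection{Problem Formulation}
For $i=1,\dots,m$, consider the subsystems
\begin{align*}
\dot x_{i,j}&=x_{i,j+1}+\psi_{i,j}(y)+d_{i,j},\quad j=1,\dots,n_i-1,\\
\dot x_{i,n_i}&=u_i+\psi_{i,n_i}(y)+d_{i,n_i},\qquad y_i=x_{i,1},
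\end{align*}
where $y=\col(y_1,\dots,y_m)$ and the lengths $n_i$ are known. With $n=\sum_i n_i$, the compact form is
\begin{equation}\label{plant}
\dot x=Ax+Bu+\psi(y)+d,\qquad y=Cx,
\end{equation}
where $|A|\le1$ and $|B|=|C|=1$.

\begin{ass}\label{ass}
The map $\psi$ does not depend on time and belongs to $\cL_L$ for some $L$. The disturbance $d$ is measurable and bounded.
\end{ass}

\begin{remark}
Assumption \ref{ass} holds throughout. A nonzero value $\psi(0)$ can be moved into $d$. Hence the case $m=1$ contains the plant of \cite{ZZ} whenever its nonlinearities are globally Lipschitz. No parametrization of $\psi$ is assumed.
\end{remark}

Let $\Lambda=1+L$. By Gronwall's inequality, two solutions with the same $\psi$ satisfy
\begin{equation}\label{gron}
|x(t)-x'(t)|\le e^{\Lambda t}\Big(|x(0)-x'(0)|+\int_0^t\big(|u-u'|+|d-d'|\big)\,ds\Big).
\end{equation}

Fix a period $T>0$ and a threshold $\gamma\ge0$. The detector transmits $\bar y_0=y(0)$ and afterwards reads the output only at the instants $kT$. The value held at the controller side is
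\[
\bar y_k=\begin{cases}y(kT)&\text{if }|y(kT)-\bar y_{k-1}|\ge\gamma,\\ \bar y_{k-1}&\text{otherwise.}\end{cases}
\]
The choice $\gamma=0$ is exact periodic sampling. Our designs use only the bound $|\bar y_k-y(kT)|\le\gamma$, so $\gamma$ may also account for noise and rounding.

A \emph{controller} is a rule that assigns to $(\bar y_0,\dots,\bar y_k)$ a bounded measurable input on $[kT,(k+1)T)$. It is \emph{$q$-rate} if the input is constant on each of $q$ equal parts of the period. All update instants of a $q$-rate controller are known in advance, and there is no Zeno behavior. A solution with $u=0$ and $d=0$ is called \emph{free}.

\begin{definition}\label{def}
For an integer $N\ge1$ and $c,h\ge0$, let $\cP(L,N,c,h)$ be the set of $\psi\in\cL_L$ whose free solutions all satisfy
\begin{equation}\label{det}
|x(NT)|\le\tfrac12|x(0)|+c\max_{0\le k\le N}|y(kT)|+h .
\end{equation}
The plant is \emph{$T$-detectable} if $\psi$ belongs to one of these sets.
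\end{definition}

Thus a large free motion must either shrink or appear in the samples. We do not assume that two different nonzero motions can be told apart. Dividing $x,u,d$ by $R$ turns \eqref{plant} into the plant with nonlinearity $\psi_R$, and
\begin{equation}\label{scale}
\psi\in\cP(L,N,c,h)\ \Longrightarrow\ \psi_R\in\cP(L,N,c,h/R).
\end{equation}

The objective is to decide when there are a controller and constants $K,\alpha>0$ such that
\begin{equation}\label{goal}
|x(t)|\le K\big(e^{-\alpha t}|x(0)|+\|d\|+1\big)\quad\text{for all }x(0),\ d,\ t\ge0,
\end{equation}
and, in that case, to stabilize the plant without knowing $\psi$.

\section{Main Results}\label{sec:MR}
Until Theorem \ref{thm:uniform} is proved, we fix $L,N,c$ and write
\[
\cP(h)=\cP(L,N,c,h),\qquad \nu=\|d\|+\gamma+h .
\]
Since solutions depend continuously on $\psi$, the sets $\cP(h)$ are compact. They decrease to $\cP(0)$ as $h\downarrow0$.

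The core of the design is a finite experiment that halves a known bound on the state. It first identifies $\psi$ roughly, at a scale much larger than the state. It then uses a dither of that scale to return the plant repeatedly to one unknown state, and searches from there for the origin.

\subsection{State Norm Estimator and Averaged Inputs}
Let $\lambda=2^{-1/(2N)}$, and define
\begin{equation}\label{E}
E_0=|\bar y_0|,\qquad E_k=\max\Big\{\lambda E_{k-1},\ |\bar y_k|,\ \sup_{[(k-1)T,kT)}|u|\Big\}.
\end{equation}
The two lemmas of this subsection are proved in the appendix.

\begin{lemma}\label{lem:norm}
There is $c_1\ge1$ such that, for all $h\ge0$, all $\psi\in\cP(h)$ and all inputs,
\[
|x(kT)|\le c_1\big(\lambda^k|x(0)|+E_k+\nu\big).
\]
\end{lemma}

Fast input updates allow us to work with an averaged plant. A \emph{move} is a triple $(\mu,w,J)$. Here $\mu_t$, $t\in[0,T]$, is a piecewise constant family of compactly supported probability measures on $\R^m$, the function $w:[0,T]\to\R^n$ is piecewise constant, and $J\in\R^n$ is a final jump. The move sends $x$ to $\xi(T)+J$, where
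\begin{equation}\label{move}
\dot\xi=A\xi+\int\psi(C\xi+p)\,d\mu_t(p)+w(t),\qquad\xi(0)=x .
\end{equation}
The move $(\langle0\rangle,0,0)$ is called a \emph{rest}.

\begin{lemma}\label{lem:real}
For every move and every $\eps>0$ there is an input, constant on the cells of a dyadic partition of $[0,T]$, such that
$|x(T)-\xi(T)-J|\le\eps$ for all $\psi\in\cL_L$ and all $|x(0)|\le1$, when $d=0$.
\end{lemma}

A \emph{procedure} is a rule that, at each sampling instant, uses the samples received so far either to stop or to select a move. It must stop within a fixed number of periods and use only finitely many pairs $(\mu,w)$. It also stops if one of its instructions cannot be carried out. An \emph{$\eps$-run} of a procedure is a sequence $(x_k,\bar y_k)$ in which $|\bar y_k-Cx_k|\le\eps$ and $x_{k+1}$ is within $\eps$ of the image of $x_k$ under the selected move.

\subsection{Identification by Weak Probing}
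\begin{lemma}\label{lem:id}
For every $\delta\in(0,1)$ there are $\eta\in(0,\delta]$ and a procedure of fixed positive length, returning an estimate $\hat\psi\in\cL_L$, with the following property. For every $\psi\in\cL_L$, every $\eta$-run with $|x_0|\le\eta$ satisfies $|x_k|\le\delta$ throughout and gives $\dist(\hat\psi,\psi)\le\delta$.
\end{lemma}
\proofnow
Choose a nonempty finite set $\mathcal S\subset\R^m$ such that two members of $\cL_L$ differing by at most $\delta/2$ on $\mathcal S$ are at distance at most $\delta$. It suffices to estimate each $\psi(p)$, $p\in\mathcal S$, within $\delta/4$, and to return any $\hat\psi\in\cL_L$ that fits these estimates within $\delta/4$. Let $Q=1+L\max_{\mathcal S}|p|$.

\textbf{\emph{Step 1}}: We construct a finite test. For $\varphi\in\cL_L$ and $e\in\R^n$, let $Z(t;\varphi,e)=C\zeta(t)$, where
\[
\dot\zeta=A\zeta+\varphi(C\zeta)+e,\qquad\zeta(0)=0 .
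\]
Then
\[
Z(t)=\int_0^tCe^{As}e\,ds+\int_0^tCe^{A(t-s)}\varphi(Z(s))\,ds .
\]
Let $e\ne0$. Since $(C,A)$ is observable, the first integral is $gt^i+O(t^{i+1})$ for some $g\neq0$ and $i\ge1$. Gronwall's inequality gives $Z=O(t^i)$, and hence $Z=gt^i+O(t^{i+1})$, uniformly in $\varphi$. Thus $\inf_\varphi|Z(\tau;\varphi,e)|>0$ for some $\tau\in(0,T]$.

By \eqref{gron}, $Z$ is Lipschitz in $e$, uniformly in $\varphi$ and $t\le T$. Compactness therefore gives a finite set $\mathcal T\subset(0,T]$ and $\beta>0$ such that
\begin{equation}\label{test}
\max_{\tau\in\mathcal T}\ \inf_{\varphi\in\cL_L}|Z(\tau;\varphi,e)|\ge4\beta\qquad\text{if }\delta/4\le|e|\le2Q .
\end{equation}
Choose $\beta'>0$ such that $|Z|\le\beta$ on $[0,T]$ whenever $|e|\le\beta'$. Let $\mathcal F$ be a finite $\beta'$-net in the ball of radius $Q$.

\textbf{\emph{Step 2}}: We perform the tests with rapidly increasing strength, so that each one dominates what the earlier ones left behind. Number the triples $(p,f,\tau)\in\mathcal S\times\mathcal F\times\mathcal T$ by $l=1,\dots,M$. For a small $s\in(0,1)$, put $\sigma_l=s^{M+1-l}$ and $\eta=\sigma_0$. The $l$th move has $J=0$, and has $\mu_t=\langle0\rangle$, $w=0$ for $t<T-\tau$. For $t\ge T-\tau$ it has
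\[
\mu_t=(1-\sigma_l)\langle0\rangle+\sigma_l\langle p\rangle,\qquad w=-\sigma_lf .
\]
With $\varphi=\psi_{\sigma_l}$, the variable $\zeta=\xi/\sigma_l$ obeys $\dot\zeta=A\zeta+\varphi(C\zeta)$ before $T-\tau$. Afterwards it obeys
\[
\dot\zeta=A\zeta+\varphi(C\zeta)+\psi(p)-f+v,\qquad|v|\le2L\sigma_l|\zeta| .
\]
If $|\zeta(0)|\le1$, then $|\zeta|\le K_0:=e^{(1+3L)T}(1+2QT)$ during the move. Take $(K_0+1)s\le\delta$. By induction, $|x_l|\le(K_0+1)\sigma_l\le\delta$, and every move starts with $|\zeta(0)|\le(K_0+1)s$. Since $\sigma_l\le s$ and $\eta/\sigma_l\le s$, inequality \eqref{gron} gives
\[
\big|\bar y_l/\sigma_l-Z(\tau;\psi_{\sigma_l},\psi(p)-f)\big|\le Ks\le\beta
\]
for small $s$.

Accept $f$ as an estimate of $\psi(p)$ if $|\bar y_l|\le2\beta\sigma_l$ in all moves that use the pair $(p,f)$. The point of $\mathcal F$ nearest to $\psi(p)$ is accepted. By \eqref{test}, every accepted point is within $\delta/4$ of $\psi(p)$.
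\eproof

\subsection{Switched Dither and Reset}
For an axis-parallel cube $I\subset\R^m$ of positive volume $|I|$, put
\[
F_I^\psi(y)=\frac1{|I|}\int_I\psi(y+p)\,dp .
\]
Each partial derivative of $F_I^\psi$ is the difference of the averages of $\psi(y+\cdot)$ over two opposite faces, divided by the side length. Hence $F_I^\psi$ is $\mathcal C^1$. Fix a nominal plant $\psi^\circ\in\cP(0)$, and let $a_I=DF_I^{\psi^\circ}(0)\in\R^{n\times m}$. For $\psi\in\cL_L$ with $\dist(\psi,\psi^\circ)\le\delta$, we have
\begin{equation}\label{smooth}
|F_I^\psi(y)-F_I^{\psi^\circ}(0)|+|DF_I^\psi(y)-a_I|\le K(|y|+\delta),
\end{equation}
with $K$ depending only on $I$ and $L$. A \emph{switching} is a piecewise constant, cube-valued function $I(t)$. It defines the linear system
\begin{equation}\label{lin}
\dot\xi=(A+a_{I(t)}C)\xi,
\end{equation}
whose transition matrix from $0$ to $t$ is denoted by $\Phi(t)$.

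\begin{lemma}\label{lem:switch}
There are an integer $\ell\ge1$, a switching and a matrix $G$ such that
\[
|\Phi(\ell T)-G\mathcal O|\le\tfrac14,\qquad\mathcal O=\col\big(C,C\Phi(T),\dots,C\Phi((\ell-1)T)\big).
\]
\end{lemma}
\proofnow
Let $\cN\subset\ker C$ be the subspace of initial states of \eqref{lin} whose samples $C\xi(kT)$, $k\ge0$, vanish under every switching. Fix a cube $I_0$, and put
\[
a_0=a_{I_0},\qquad A_0=A+a_0C,\qquad\cN_s=e^{A_0s}\cN,\qquad\cD=\operatorname{span}\{a_I-a_0: I\text{ a cube}\}.
\]
The first three steps show that $e^{A_0T}$ has spectral radius less than one on $\cN$.

\textbf{\emph{Step 1}}: Switchings can be concatenated, so $\Phi(T)\cN\subset\cN$ for every switching. Equality holds because $\Phi(T)$ is invertible. In particular $\cN_{s+T}=\cN_s$. Take the switching equal to $I$ on $[t,t+\tau)\subset[0,T)$ and to $I_0$ elsewhere. Then $\Phi(T)\cN=e^{A_0T}\cN$ becomes
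\[
e^{-A_0\tau}e^{(A+a_IC)\tau}\cN_t=\cN_t .
\]
Differentiation at $\tau=0$ gives $(a_I-a_0)C\cN_t\subset\cN_t$, and by periodicity this holds for all real $t$. Consequently each matrix
\[
H(\Delta,t)=e^{-A_0t}\Delta Ce^{A_0t},\qquad\Delta\in\cD,\ t\in\R,
\]
leaves every $\cN_s$ invariant. Moreover, $H(\Delta,t)$ vanishes on $\cN_{-t}$, since $C\cN=0$.

\textbf{\emph{Step 2}}: Let $X$ be a nonempty product of such matrices. The characteristic polynomial of $X$ on $\cN_s$ equals that of $e^{-A_0s}Xe^{A_0s}$ on $\cN$, so it is continuous in $s$. It is also one of the finitely many monic divisors of the characteristic polynomial of $X$. Hence it does not depend on $s$. The rightmost factor of $X$ vanishes on some $\cN_s$, and therefore $X$ is nilpotent on $\cN$.

Levitzki's theorem \cite{RR} states that a multiplicative semigroup of nilpotent linear maps of a finite-dimensional space is strictly triangular in a common basis. Thus all products of $n$ matrices $H(\Delta,t)$ vanish on $\cN$. Let $\cV_0=\cN$, and let $\cV_{i+1}$ be the span of all $H(\Delta,t)\cV_i$. Then
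\[
\cN=\cV_0\supset\cV_1\supset\dots\supset\cV_n=\{0\}.
\]
Each $\cV_i$ is invariant under $e^{A_0T}$, because $e^{A_0T}H(\Delta,t)=H(\Delta,t-T)e^{A_0T}$.

\textbf{\emph{Step 3}}: Since $DF_I^{\psi^\circ}(y)=a_{I+y}$, we have
\[
F_I^{\psi^\circ}(y)-F_I^{\psi^\circ}(0)-a_0y=\int_0^1(a_{I+sy}-a_0)y\,ds\in\cD y .
\]
Shrinking $I$ to the origin gives $\psi^\circ(y)-a_0y\in\cD y$. For a free solution $x$ of the nonlinear plant $\psi^\circ$, the variable $z=e^{-A_0t}x$ obeys
\[
\dot z=e^{-A_0t}\big[\psi^\circ(Ce^{A_0t}z)-a_0Ce^{A_0t}z\big].
\]
At each point the right side equals $H(\Delta,t)z$ for some $\Delta\in\cD$. It therefore maps $\cV_i$ into $\cV_{i+1}$, and it is Lipschitz in $z$. If $x(0)\in\cV_i$, uniqueness of solutions gives $z(t)\in\cV_i$, and then $z(t)-x(0)\in\cV_{i+1}$. Hence
\[
x(kT)\in e^{A_0kT}x(0)+\cV_{i+1}\subset\ker C .
\]
All samples of $x$ vanish, so \eqref{det} with $h=0$ gives $x(kNT)\to0$. The map induced by $e^{A_0T}$ on each quotient $\cV_i/\cV_{i+1}$ thus has spectral radius less than one. The same follows on $\cN$.

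\textbf{\emph{Step 4}}: Choose a switching and an integer $k$ that minimize the dimension of $V=\bigcap_{j=0}^k\ker C\Phi(jT)$. Then $\Phi(kT)V\subset\cN$, since otherwise a suitable continuation after $kT$ would lower the dimension. Continue with $I_0$ after $kT$. For a large $\ell>k$, the norm of $\Phi(\ell T)$ on $V$ is at most $1/4$, and $\ker\mathcal O=V$. Let $P$ be the orthogonal projection onto $V$. The matrix $\Phi(\ell T)-\Phi(\ell T)P$ vanishes on $\ker\mathcal O$, so it equals $G\mathcal O$ for some $G$. Then $\Phi(\ell T)-G\mathcal O=\Phi(\ell T)P$.
\eproof

In the next lemma it is essential that the required model accuracy $\delta$ does not depend on the final accuracy $\eta$.

\begin{lemma}\label{lem:cap}
For every $\psi^\circ\in\cP(0)$ there is $\delta\in(0,1)$ with the following property. For every $\eta>0$ there are $\eps>0$ and a procedure such that, if $\psi\in\cP(\eps)$, $\dist(\psi,\psi^\circ)\le\delta$ and $|x_0|\le\delta$, then every $\eps$-run stays in the unit ball and ends in the ball of radius $\eta$.
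\end{lemma}
\proofnow
\textbf{\emph{Step 1}}: We construct the reset. Take $\ell$, $I(t)$ and $G$ from Lemma \ref{lem:switch}. A \emph{cycle} consists of $\ell$ moves in which $\mu_t$ is uniform on $I(t)$ and $w(t)=-F^{\psi^\circ}_{I(t)}(0)$, with time counted from the start of the cycle. The last move has $J=-G\col(\bar y_0,\dots,\bar y_{\ell-1})$, and the others have $J=0$. Let $S(x_0)$ be the final state of an error-free cycle on the plant $\psi$.

Suppose $\delta\le\rho$ and $|x_0|\le\rho$. By \eqref{smooth}, the trajectory is bounded by $K(|x_0|+\delta)$, and the coefficients of its variational equation are within $K\rho$ of those of \eqref{lin}. Hence
\[
|DS(x_0)-\Phi(\ell T)+G\mathcal O|\le K\rho,\qquad|S(0)|\le K_1\delta,
\]
with $K$ and $K_1\ge1$ independent of $\psi,\rho,\delta$. Fix $\rho\le1/2$ so small that these trajectories stay in the ball of radius $1/2$ and $|DS|\le1/2$ on the ball of radius $\rho$. Now fix $\delta$ so that
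\begin{equation}\label{delta}
R:=2K_1\delta\quad\text{satisfies}\quad6c_1e^{\Lambda T}R\le\rho .
\end{equation}
Then $S$ is a contraction from the ball of radius $\rho$ into the ball of radius $3\rho/4$. Its fixed point $x^*$ depends on $\psi$ and is unknown, but $|x^*|\le R$.

Errors of size $\eps$ change the states of a cycle by at most $K\eps$. For small $\eps$, a state in the ball of radius $\rho$ therefore returns to that ball after each cycle, and is within $2^{1-i}\rho+2K\eps$ of $x^*$ after $i$ cycles. Given $\omega>0$, a fixed number of cycles thus brings it within $\omega$ of $x^*$ without leaving the unit ball, provided $\eps$ is small. We call this a \emph{reset}.

\textbf{\emph{Step 2}}: We search for $x^*$. Given $\eta$, put $\vartheta=\min\{R,\eta/(3c_1)\}$. Choose $M\ge1$ with $3R\lambda^M\le\vartheta$, and put $\omega=\vartheta e^{-\Lambda MT}/4$. Let $\mathcal Z$ be a finite $\omega$-net in the ball of radius $R$. For each $z\in\mathcal Z$ in turn, the procedure acts as follows.

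It performs a reset and subtracts $z$ from the last jump. Renumber time so that the resulting state is $x_0$. Then $|x_0-(x^*-z)|\le\omega$, and so $|x_0|\le3R$. Next it rests. As soon as $|\bar y_k|>\vartheta$ for some $k\in\{0,\dots,M\}$, it rejects $z$ and passes to the next point. If this does not happen, it stops at $k=M$.

An $\eps$-run of rests agrees at the sampling instants with a solution of \eqref{plant} with $u=0$ and $\|d\|\le(\Lambda+1/T)\eps$. To see this, add each error linearly in time over its period. For small $\eps$, Lemma \ref{lem:norm} therefore gives
\begin{equation}\label{rest}
|x_k|\le c_1\Big(3R\lambda^k+\max_{i\le k}|\bar y_i|+\vartheta\Big).
\end{equation}
As long as no sample exceeds $\vartheta$, the state is at most $5c_1R$. At a rejection it is at most $5c_1Re^{\Lambda T}+\eps\le\rho$, by \eqref{gron} and \eqref{delta}. The next reset is therefore valid.

If the procedure stops at $k=M$, then \eqref{rest} gives $|x_M|\le3c_1\vartheta\le\eta$. Finally, some $z$ is within $\omega$ of $x^*$. For this point $|x_0|\le2\omega$, and $|\bar y_k|\le\vartheta/2+K\eps\le\vartheta$ for all $k\le M$. Hence not all points are rejected.
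\eproof

\subsection{Controller Design and Stability Analysis}
We now combine the two procedures and return to the actual plant.

\begin{lemma}\label{lem:half}
There are $\eps_0>0$, $b\ge1$, integers $q,M$, and $q$-rate rules $\Pi(r)$, $r>0$, with the following properties. For all data, $\Pi(r)$ lasts between $1$ and $M$ periods and uses $|u|\le br$. If $\psi\in\cP(h)$, $|x(0)|\le r$ and $\nu\le\eps_0r$, then all its samples satisfy $|\bar y_k|\le br$, and its final state has norm at most $r/2$.
\end{lemma}
\proofnow
By compactness, $\cP(0)$ is covered by finitely many open $\dist$-balls with centers $\psi^i\in\cP(0)$ and radii $\delta_i/3$, where $\delta_i$ comes from Lemma \ref{lem:cap}. They also cover $\cP(\eps)$ for small $\eps$. Apply Lemma \ref{lem:id} with $\delta=\min_i\delta_i/3$ to obtain $\eta$.

Consider the following procedure. Run the identification, select $i$ with $\dist(\hat\psi,\psi^i)\le2\delta_i/3$, and run the procedure of Lemma \ref{lem:cap} for $\psi^i$ with final accuracy $\eta/2$. Let $\eps$ be small, $\psi\in\cP(\eps)$ and $|x_0|\le\eta$. In every $\eps$-run such an $i$ exists, and any such $i$ satisfies $\dist(\psi,\psi^i)\le\delta_i$. Hence the run stays in the unit ball and ends in the ball of radius $\eta/2$.

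The jumps in these runs lie in a fixed ball, because the states are bounded and there are finitely many pairs $(\mu,w)$. Round each requested jump to the nearest point of a finite $\eps/3$-net of this ball. Only finitely many moves remain. Realize each of them by Lemma \ref{lem:real} with accuracy $\eps/3$, on a common dyadic partition with $q$ cells. If $\gamma\le\eps$ and $Te^{\Lambda T}\|d\|\le\eps/3$, induction over the periods shows that the actual closed loop is an $\eps$-run.

Define $\Pi(r)$ by feeding this rule with $\eta\bar y_k/r$ and multiplying its input by $r/\eta$. The halving property follows from \eqref{scale}. The bounds $br$ follow from \eqref{gron}, since the unscaled rule uses finitely many input functions.
\eproof

Choose an integer $\kappa\ge1$ with $2c_1b\lambda^{\kappa-1}\le1/2$. The controller $\Gamma$ runs the estimator \eqref{E} and works in rounds. Round $i$ starts at the sampling index $k_i$, with $k_0=0$, and consists of
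\begin{equation}\label{Gamma}
\Pi(r_i),\ \Pi(r_i/2),\ \dots,\ \Pi(2^{1-\kappa}r_i),\qquad r_i=2c_1E_{k_i}.
\end{equation}
If $r_i=0$, the round is one period with $u=0$.

\begin{theorem}\label{thm:uniform}
Let $T>0$ and $L,N,c$ be arbitrary. The $q$-rate controller $\Gamma$ depends only on these numbers and the chain lengths. There are $K,\alpha>0$, depending on the same data, such that
\begin{equation}\label{iss}
|x(t)|+|u(t)|\le K\big(e^{-\alpha t}|x(0)|+\|d\|+\gamma+h\big),\qquad t\ge0,
\end{equation}
for all $\gamma,h\ge0$, all $\psi\in\cP(L,N,c,h)$, all $x(0)$ and all bounded $d$.
\end{theorem}
\proofnow
Let $W_i=\lambda^i|x(0)|+\nu$. Since $k_i\ge i$, Lemma \ref{lem:norm} gives $|x(k_iT)|\le r_i/2+c_1W_i$. A round lasts at most $\kappa M$ periods and uses $|u|\le br_i$. By \eqref{gron}, the states, inputs and samples of round $i$ are all at most $K(r_i+W_i)$.

Put $K_2=\max\{2c_1,2^\kappa/\eps_0\}$. If $r_i\le K_2W_i$, the last bound gives $r_{i+1}\le KW_i$. If $r_i>K_2W_i$, then $|x(k_iT)|\le r_i$ and $\nu\le\eps_02^{-\kappa}r_i$, so Lemma \ref{lem:half} applies successively to all rules in \eqref{Gamma}. The samples and inputs of $\Pi(2^{-j}r_i)$ are at most $b2^{-j}r_i$, and at least $\kappa-1-j$ further periods follow within the round. Since $\lambda>1/2$, we obtain $E_{k_{i+1}}\le b\lambda^{\kappa-1}r_i$, and hence $r_{i+1}\le r_i/2$.

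In both cases $r_{i+1}\le r_i/2+KW_i$. Together with $r_0\le2c_1W_0$ and $\lambda>1/2$, this gives $r_i\le KW_i$. Every time $t$ in round $i$ satisfies $t<(i+1)\kappa MT$. Thus \eqref{iss} holds with $\alpha=-\ln\lambda/(\kappa MT)$.
\eproof

The converse also holds, and the condition can be read off from the behavior of $\psi$ at infinity. Let $\Omega(\psi)$ be the set of limit points of $\psi_R$ as $R\to\infty$. It is nonempty, compact and invariant under $\varphi\mapsto\varphi_R$.

\begin{theorem}\label{thm:iff}
Under Assumption \ref{ass}, for every $T>0$ and $\gamma\ge0$ the following statements are equivalent.
\begin{itemize}
\item[(a)] Some controller, which may depend on $\psi$, achieves \eqref{goal}.
\item[(b)] The plant is $T$-detectable.
\item[(c)] For each $\varphi\in\Omega(\psi)$, every solution of $\dot x=Ax+\varphi(Cx)$ with $Cx(kT)=0$ for all $k\ge0$ tends to zero.
\end{itemize}
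\end{theorem}
\proofnow
Theorem \ref{thm:uniform} shows that (b) implies (a).

Assume (a), and choose $N\ge1$ with $Ke^{-\alpha NT}\le1/2$. Let $u^\circ$ be the response of the controller on $[0,NT]$ to zero data. Given a free solution $x$, let $Y=\max_{k\le N}|y(kT)|$, and let $s(t)$ interpolate the values $y(kT)$ linearly. Since $AC^\top=0$, the function $\tilde x=x-C^\top s$ solves \eqref{plant} on $[0,NT]$ with input $u^\circ$ and disturbance
\[
d=\psi(y)-\psi(y-s)-C^\top\dot s-Bu^\circ .
\]
Its samples vanish, so it is a closed-loop solution. Extend $d$ by zero. Then $\|d\|\le(L+2/T)Y+\|u^\circ\|$, and \eqref{goal} gives
\[
|x(NT)|\le Y+\tfrac12\big(|x(0)|+Y\big)+K\big((L+2/T)Y+\|u^\circ\|+1\big).
\]
This proves (b).

Assume (b). By \eqref{scale}, $\Omega(\psi)\subset\cP(L,N,c,0)$. The norm of a solution with zero samples is thus at least halved every $N$ periods, which proves (c).

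Assume (c). We claim that there is $N_0$ with the following property: for any $\varphi\in\Omega(\psi)$, a free solution with zero samples for $k\le N_0$ satisfies $|x(kT)|\le|x(0)|/2$ for some $1\le k\le N_0$. Otherwise, rescale the counterexamples to $|x(0)|=1$ and pass to a limit. This gives a solution with zero samples and $|x(kT)|\ge1/2$ for all $k$, contrary to (c).

Iterate the claim, and use \eqref{gron} on the last stretch of fewer than $N_0$ periods. We obtain $N$ such that, for all $\varphi\in\Omega(\psi)$, zero samples for $k\le N$ imply $|x(NT)|\le|x(0)|/4$. If (b) failed, there would be free solutions $x^j$ of the plant $\psi$ with
\[
|x^j(NT)|>\tfrac12|x^j(0)|+j\max_{k\le N}|Cx^j(kT)|+j .
\]
By \eqref{gron}, $R_j=|x^j(0)|\to\infty$. A subsequence of $x^j/R_j$ converges on $[0,NT]$ to a free solution for some $\varphi\in\Omega(\psi)$. The limit has $|x(0)|=1$, zero samples and $|x(NT)|\ge1/2$, a contradiction.
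\eproof

It remains to remove the knowledge of $L,N,c$. Let $\gamma>0$. For $j\ge1$, let $\Gamma_j,\lambda_j,\alpha_j$ correspond to $(L,N,c)=(j,j!,j)$. Let $K_j\ge1$ be a nondecreasing sequence that bounds the corresponding constants $c_1$ in Lemma \ref{lem:norm} and $K$ in \eqref{iss}. Put $b_j=3jK_j$ and $\Theta_1=b_2$, and define recursively
\[
X_j=K_j(\Theta_j+j+1),\qquad D_j=K_jX_j+2jK_j,\qquad\Theta_{j+1}=\max\{D_j,b_{j+2}\}.
\]
Choose integers $M_j\ge1$ with
\begin{equation}\label{Mj}
X_je^{-\alpha_jM_jT}\le j,\qquad\lambda_j^{M_j}D_j\le b_j .
\end{equation}
Let $E^j_k$ be the estimator \eqref{E} with $\lambda=\lambda_j$, computed from all data since time $0$. The \emph{level} at time $kT$ is the least $j$ such that
\[
E^i_k\le\Theta_i\gamma\quad\text{for all }i\ge j .
\]
It is found by finitely many comparisons, because $\Theta_i\uparrow\infty$ and every $E_k^i$ is bounded by the largest sample or input so far. The controller $\Gamma_*$ computes the level $j$, runs a fresh copy of $\Gamma_j$ for $2M_j$ periods, and repeats.

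\begin{theorem}\label{thm:universal}
Let $T>0$ and $\gamma>0$. The controller $\Gamma_*$ depends only on $T$, $\gamma$ and the chain lengths. For every $T$-detectable plant satisfying Assumption \ref{ass} and every initial state, $x$ and $u$ are bounded, the times between input updates have a positive lower bound, and
\[
\limsup_{t\to\infty}\big(|x(t)|+|u(t)|\big)\le K_*\gamma .
\]
If $\psi\in\cP(L,N,c,h)$, then $K_*$ depends only on $T$, the chain lengths, $L,N,c$ and an upper bound on $(\|d\|+h)/\gamma$.
\end{theorem}
\proofnow
Take an integer $j_0\ge\max\{2,L,N,2c,1+(\|d\|+2h)/\gamma\}$. Iterating \eqref{det} shows that $\psi\in\cP(j,j!,j,2h)$ for all $j\ge j_0$. Solutions exist for all time by \eqref{gron}. Consider a run that starts at an index $k$ so large that $\lambda_{j_0}^k|x(0)|\le\gamma$. Let $j$ be its level, and put $j'=\max\{j,j_0\}$. Since $E^i_k$ is nondecreasing in $i$, Lemma \ref{lem:norm} gives
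\[
|x(kT)|\le K_{j_0}\big(\gamma+E_k^{j'}+j_0\gamma\big)\le X_{j'}\gamma .
\]

Suppose $j\ge j_0$. Theorem \ref{thm:uniform} applies from time $kT$, because its proof uses only $|\bar y_k-y(kT)|\le\gamma$. At time $t$ after the start of the run, the state, the input and the samples are at most
\[
(K_jX_je^{-\alpha_jt}+2jK_j)\gamma\le D_j\gamma .
\]
By \eqref{Mj}, they are at most $b_j\gamma$ in the second half of the run. At its end we thus have $E^{j-1}\le E^j\le b_j\gamma\le\Theta_{j-1}\gamma$. For $i>j$ we still have $E^i\le\Theta_i\gamma$, since $D_j\le\Theta_i$. Hence the next level is at most $j-1$.

Suppose $j<j_0$. Whatever the plant, the input of $\Gamma_j$ in each period is at most a constant times the largest sample or input recorded since its start. By \eqref{gron} and induction over the $2M_j$ periods, all signals of the run are at most $D'\gamma$, where $D'$ is determined by $j_0$, $T$ and the chain lengths. Choose $j_1\ge j_0$ with $\Theta_{j_1}\ge D'$. Then the next level is at most $j_1$.

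After finitely many runs all levels are therefore at most $j_1$. This proves the bound with $K_*=2\max\{D',D_{j_1}\}$. Only finitely many of the controllers $\Gamma_j$ are used, so the update instants lie on one dyadic grid.
\eproof

\begin{remark}
By Theorem \ref{thm:iff}, $\Gamma_*$ handles every plant for which any controller achieves \eqref{goal}. If $d=0$ and $h=0$, then $K_*$ does not depend on $\gamma$, so the ultimate bound tends to zero with the threshold. For $\Gamma_*$ we claim neither an exponential transient nor a linear disturbance gain. For both controllers, the number of updates per period and the input amplitudes come from compactness arguments and may be very large.
\end{remark}

The next result, proved in the appendix, shows that time invariance cannot be dropped from Theorem \ref{thm:uniform}.

\begin{proposition}\label{prop:tv}
Consider the plants $\ddot y=a(t)y+u$ with measurable $a(t)\in[0,2]$, and let $\gamma=0$. For each $T$ they satisfy \eqref{det} with $N=1$, $h=0$ and a common $c$. Nevertheless, for all sufficiently large $T$, every controller produces an unbounded output for some $a(\cdot)$ and some initial state.
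\end{proposition}

\section{Examples}\label{sec:ex}
We first take the plant simulated in \cite{ZZ},
\[
\dot x_1=x_2+\theta\cos y,\qquad\dot x_2=u+\theta(y+1).
\]
After the constants are moved into $d$, its only limit system is $\ddot y=\theta y$. By Theorem \ref{thm:iff}, \eqref{goal} is achievable exactly when $\theta\ne-(j\pi/T)^2$ for all integers $j\ge1$. At any period, $\Gamma_*$ gives global ultimate boundedness for all these $\theta$, with no bound on $\theta$ and no knowledge of the nonlinearities.

Next, consider the asymmetric spring
\[
\ddot y=-\omega_+^2\max\{y,0\}-\omega_-^2\min\{y,0\}+u,\qquad\omega_\pm>0,\quad\omega_+\ne\omega_- .
\]
Here $\psi_R=\psi$ for all $R$. Every nonzero free solution has period $T_0=\pi/\omega_++\pi/\omega_-$. It has two zeros per period, and they are not half a period apart. If it vanishes at all instants $kT$, then the multiples of $T$ take at most two values modulo $T_0$. Two distinct values would be $0$ and $T_0/2$, which is impossible. Hence the plant is $T$-detectable exactly when $T$ is not a multiple of $T_0$. In that case \eqref{scale} allows $h=0$, so \eqref{iss} gives global exponential convergence when $d=0$ and $\gamma=0$.

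Finally, consider a mechanical network
\[
\ddot y=-\nabla U(y)+u,\qquad y\in\R^m,
\]
with an unknown $\mathcal C^2$ potential and $\nabla U(0)=0$. Suppose the eigenvalues of its Hessian lie in $[\bar a-\varrho,\bar a+\varrho]$. Then one controller achieves \eqref{iss} with $h=0$ for all such networks if and only if this interval contains none of the numbers $(j\pi/T)^2$, $j\ge1$.

Necessity follows from Theorem \ref{thm:iff} with a quadratic potential. For sufficiency we use the classical nonresonance estimate, cf.\ \cite{Dol}. Along a free solution, $\nabla U(y(t))=H(t)y(t)$ with $|H(t)-\bar aI_m|\le\varrho$. Let $Y=\max\{|y(0)|,|y(T)|\}$, and write $y=s+z$ on $[0,T]$, where $s$ is affine and $z(0)=z(T)=0$. Then
\[
-\ddot z-\bar az=(H-\bar aI_m)z+Hs .
\]
Expansion in a sine series gives $g\|z\|_{L^2}\le\varrho\|z\|_{L^2}+KY$, where $g=\min_j|(j\pi/T)^2-\bar a|>\varrho$. Hence $\|\ddot y\|_{L^2}\le KY$, and so $|x(T)|\le KY$ uniformly in $U$. Theorem \ref{thm:uniform} applies with $N=1$. The natural frequencies may thus lie arbitrarily far above the Nyquist frequency $\pi/T$, and concave potentials with bounded Hessian are covered at every period.

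\section{Conclusion}\label{sec:con}
For time-invariant, globally Lipschitz plants in output-feedback form, with input updates allowed between output readings, detectability of the free motion from its samples is the only obstruction to exponential practical stabilization with linear disturbance gain. This holds at every sampling period, and the controller needs only the Lipschitz and detectability constants. Without these constants, global ultimate boundedness is still achieved. It remains open how many input updates per period are really needed, and whether the equivalence persists when the nonlinearity depends on unmeasured states.

\appendix
\prooflater{Lemma \ref{lem:norm}}
By \eqref{E}, $E_{k-i}\le\lambda^{-i}E_k$. Hence the samples and inputs of the last $N$ periods are at most $\sqrt2E_k$. For $k\ge N$, compare $x$ with the free solution issuing from $x((k-N)T)$. Then \eqref{gron} and \eqref{det} give
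\[
|x(kT)|\le\tfrac12|x((k-N)T)|+K(E_k+\nu).
\]
For $k<N$, \eqref{gron} gives $|x(kT)|\le K(|x(0)|+E_k+\nu)$. With $i=\lfloor k/N\rfloor$, iteration yields
\[
|x(kT)|\le K2^{-i}|x(0)|+K\sum_{j=0}^i2^{-j}\big(2^{j/2}E_k+\nu\big).
\]
The claim follows because $2^{-i}\le2\lambda^k$ and $\sum_j2^{-j/2}<\infty$.
\eproof

\prooflater{Lemma \ref{lem:real}}
Fix $\eps'>0$. The functions $g(t,p)=\psi(C\xi(t)+p)$ are bounded and Lipschitz for $t\in[0,T]$ and $p$ in a ball containing the supports of the $\mu_t$. These bounds are uniform in $\psi\in\cL_L$ and $|x(0)|\le1$. Replace each $\mu_t$ by a finitely supported measure, moving its mass by a small distance. Divide $[0,T]$ into short intervals on which $\mu_t$ is constant. On each interval, let a step function $p(t)$ visit every atom for a fraction of time equal to its mass. For sufficiently fine choices, independent of $\psi$ and $x(0)$,
\begin{equation}\label{chat}
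\sup_{t\le T}\Big|\int_0^t\Big[g(s,p(s))-\int g(s,p)\,d\mu_s(p)\Big]ds\Big|\le\eps' .
\end{equation}

Let $\dot\sigma=A\sigma+w$ and $\dot\chi=A\chi+Bu$, with $\sigma(0)=\chi(0)=0$. We choose $u$ so that
\begin{equation}\label{dens}
\|C\chi-C\sigma-p(\cdot)\|_{L^1}\le\eps',\qquad|\chi(T)-\sigma(T)-J|\le\eps' .
\end{equation}
This is possible because the $i$th block of $\chi$ consists of $(C\chi)_i$ and its first $n_i-1$ derivatives. Take a smooth $\phi:[0,T]\to\R^m$ that vanishes near $0$ and has at $T$ the values and derivatives prescribed by $\sigma(T)+J$. By adding a smooth function supported in $(0,T)$, make $\phi$ arbitrarily close to $C\sigma+p(\cdot)$ in $L^1$. The input $u_i=\phi_i^{(n_i)}$ gives $C\chi=\phi$. A close uniform approximation of this input by a dyadic step function gives \eqref{dens}.

Now put $e=(x-\chi)-(\xi-\sigma)$. Then $e(0)=0$ and
\[
\dot e=Ae+\psi(Cx)-\int g(t,p)\,d\mu_t(p),\qquad
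Cx=C\xi+p(t)+Ce+\big(C\chi-C\sigma-p(t)\big).
\]
By \eqref{chat} and \eqref{dens}, $|e(t)|\le\Lambda\eps'+\Lambda\int_0^t|e|\,ds$. Therefore $|x(T)-\xi(T)-J|\le(\Lambda e^{\Lambda T}+1)\eps'$, which is at most $\eps$ for small $\eps'$.
\eproof

\prooflater{Proposition \ref{prop:tv}}
Since $a\ge0$, the free solution with $y(0)=0$ and $\dot y(0)=1$ has $y(T)\ge T$. By linearity and Gronwall's inequality, $|x(0)|$ and $|x(T)|$ are thus bounded by a constant times $\max\{|y(0)|,|y(T)|\}$. This proves the first claim.

Fix a controller. Suppose that two closed-loop solutions on $[0,kT]$, each with its own coefficient, have the same samples and have velocities at $kT$ that differ by $\Delta_k>0$. For $k=0$, take $y(0)=0$ and $\dot y(0)\in\{0,1\}$. Both solutions receive the same next input. Continue both with $a=1$, and count time from $kT$. Their outputs differ by $\Delta_k\sinh t$. Hence one of them, $y^\circ$, satisfies
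\[
|y^\circ|\ge Y:=\tfrac12\Delta_k\sinh(T-2)
\]
on a set $\mathcal E\subset[T-2,T]$ of measure at least $1$.

Choose $g$ in the span of $\cosh(T-t)$ and $\sinh(T-t)$ with $\max_{[T-2,T]}|g|=1$ and $\int_{\mathcal E}g\sinh(T-t)\,dt=0$. As functions of $T-t\in[0,2]$, the normalized members of this span form a compact family, and each has at most one zero. Hence $\int_{\mathcal E}g^2\,dt\ge c_0$ for an absolute constant $c_0>0$. Since $\int_{\mathcal E}g^2\,dt=g(T)\int_{\mathcal E}g\cosh(T-t)\,dt$, the last integral has modulus at least $c_0$.

Let $\ddot z=z+\frac Y4g\mathbf 1_{\mathcal E}$ with $z(0)=\dot z(0)=0$. Then
\[
z(T)=0,\qquad|\dot z(T)|\ge c_0Y/4,\qquad|z|\le\tfrac Y4(\cosh2-1)\le\tfrac34Y .
\]
Thus $|y^\circ+z|\ge Y/4$ on $\mathcal E$. The function $y^\circ+z$ solves the plant with $a=1+Yg/(4(y^\circ+z))\in[0,2]$ on $\mathcal E$ and $a=1$ elsewhere. The solutions $y^\circ$ and $y^\circ+z$ form the next pair. For large $T$ they satisfy
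\[
\Delta_{k+1}\ge c_0\sinh(T-2)\Delta_k/8\ge2\Delta_k,
\]
and both reach modulus $Y/4$ in this period. They share their trajectory and coefficient on $[0,kT]$. These common parts are nested, so they define one coefficient on $[0,\infty)$ and one closed-loop solution with unbounded output.
\eproof

\end{document}
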